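# How Many Cross-Validation Splits Can Agree? A Sharp Exponential Range Under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-Validated Procedure Averaging (CVPA) reduces to model selection when all of its $B$ random splits choose the same procedure. The main theorem of Zhang and Rolling asserts such agreement when $B=o((n_v/n_t)^k)$ and the errors have $4k$ moments, where $n_t$ and $n_v$ are the training and validation sizes. We replace this polynomial range by an exponential one and find its optimal constant. Suppose the features are sub-Gaussian and one of $D$ procedures is consistent and leads on the training samples by a margin $\gamma_n$. Then all splits agree whenever $\log(BD)\le(1-\eta)n_v\gamma_n^2/(8\sigma^2)$ for some $\eta>0$. Errors independent of the features need only a finite variance $\sigma^2$, and the constant $1/8$ is optimal for every such error law. A margin condition is unavoidable: we find the exact range of $B$ for nested least squares, and it shows that the original theorem is false as stated. Finally, we verify all our assumptions for the lasso in a sparse Gaussian design.

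**Keywords:** cross-validation · procedure selection · selection consistency · heavy-tailed errors · high-dimensional regression

## 1 Introduction

An analyst with several regression procedures can select one of them or average their predictions. The CVPA method of Zhang and Rolling [12] leaves this choice to the data. It draws $B$ training-validation splits, finds the winner of each, refits the winners on the full sample, and averages them. Apart from the refitting, this is the aggregated hold-out of [3]. If every split has the same winner, the average is a single model. Establishing this unanimity raises two challenges.

*Challenge 1: Many Splits and Few Moments.* With heavy-tailed errors, the probability that a given split errs may be only polynomially small. A union bound then allows only polynomially many splits. This is why Theorem 1 of [12] requires $B(n_t/n_v)^k\to0$ under $4k$ error moments.

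*Challenge 2: Risk vs. Realized Loss.* That theorem assumes that the expected risks of the procedures differ by at least a constant times $1/n$. A validation sample, however, compares the models fitted on one particular training sample. These may be nearly tied, or in the wrong order, even when the risks are separated.

*Limitations of Existing Work.* Shao [6] showed that consistent selection among linear models calls for a dominant validation sample. Yang [11] treated general procedures under a condition on realized losses, with extensions in [13,14]. Their results for general procedures cover one split or a majority vote, with a bounded number of candidates. They make the fraction of dissenting splits vanish, but do not exclude dissent when $B$ grows at a prescribed rate. Zheng, Xu and Yang [15] allow growing candidate families on one split, using a Chebyshev-type summability condition for selection and sub-Gaussian errors for oracle inequalities. To our knowledge, none of the earlier work gives an exponential range for unanimity under finite variance, or a matching lower bound.

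*Our Approach: Paying for Large Errors Once.* All splits reuse the same $n$ errors. We control the large errors on one event common to all splits, and on that event each split obeys a Gaussian tail bound. This leads to four results.

- Theorem 1 gives unanimity for exponentially many splits and candidates. For margins at the parametric scale $\gamma_n^2=\xi/n_t$, the condition is
$$BD\le\exp\Big\{(1-\eta)\frac{\xi}{8\sigma^2}\,\frac{n_v}{n_t}\Big\}.$$
- Theorem 2 shows that beyond this constant the probability of unanimity can tend to zero, for every error law of finite variance.
- Theorem 3 shows that, for least squares with $d$ superfluous variables, unanimity holds if and only if $B(n_t/n_v+1/n_t)^{d/2}\to0$.
- Theorem 4 shows that CVPA over a lasso grid recovers the true variables in every one of $\exp(n^a)$ repetitions, for suitable $a>0$.

The exponential inequality we use is in the tradition of self-normalized sums [5]. Mendelson [4] showed that multiplier processes with more than two moments obey Gaussian-type bounds up to unspecified constants. Here we need the exact constant, for directions that are themselves fitted on overlapping parts of the data.

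Section 2 sets up the problem, and Sect. 3 contains the general theory. Least squares and the lasso are treated in Sects. 4 and 5. Section 6 discusses the scope of the results.

## 2 Framework: Cross-validated Procedure Averaging (CVPA)

### 2.1 Problem Setup and Definitions

The data $\mathbf Z$ consist of $n$ independent copies of a square-integrable pair $(X,Y)\in\mathbb R^p\times\mathbb R$. The distribution, the dimension and the candidates may depend on $n$. We write $|u|$ for the Euclidean norm and $\|u\|^2=E(X^Tu)^2$.

Let $\beta^*$ minimize $E(Y-X^T\beta)^2$ and put $\varepsilon=Y-X^T\beta^*$, so that $E(\varepsilon X)=0$. The regression function need not be linear. When it is, $\varepsilon$ is the usual error and $M_0$ denotes the support of $\beta^*$.

Let $\mathcal H=\{X^Tu:\|u\|=1\}$. We use the following conditions, in which $K$ and $\sigma>0$ do not depend on $n$.

- **(C1)** $E\exp(H^2/K^2)\le2$ for all $H\in\mathcal H$.
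- **(C2)** $E(\varepsilon^2H^2)\le\sigma^2$ for all $H\in\mathcal H$, and one of the following holds:
  - (a) $P(|\varepsilon|>t\mid X)\le P(U>t)$ almost surely for all $t$, where $U\ge0$ has a fixed law with $EU^2<\infty$;
  - (b) $\sup_nE|\varepsilon|^q<\infty$ for some $q>2$.
- **(C3)** $n_t+n_v=n$ and $1\le n_t=O(n_v)$.

We speak of *independent errors* when $\varepsilon$ is independent of $X$ and has a fixed law with mean zero and variance $\sigma^2$. Such errors satisfy (C2).

**Definition 1.** *A procedure $\delta$ is a measurable map from samples to coefficient vectors $\widehat\beta(\delta,\cdot)\in\mathbb R^p$ that does not depend on the order of the observations. Its active set $\widehat M_\delta$ is the support of the full-sample fit $\widehat\beta(\delta,\mathbf Z)$.*

The letters $c,C$ denote positive constants independent of $n$, and $\Phi$ is the standard normal distribution function. We use two standard inequalities [8].

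- *Bernstein's inequality.* If $Q_1,\dots,Q_N$ are i.i.d. with sub-exponential norm at most $L$, then $P(\bar Q\le EQ_1-t)\le\exp(-cNt^2/L^2)$ for $0<t\le L$.
- *Gaussian matrices.* The singular values of an $N\times r$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt N$, with probability at least $1-2e^{-u^2/2}$.

For independent errors and fixed $\zeta\in(0,1)$, Hoeffding's inequality applied to a truncation of $\varepsilon_i^2$ also gives
$$P\Big(\sum_{i=1}^N\varepsilon_i^2<(1-\zeta)\sigma^2N\Big)\le e^{-c_\zeta N}.\tag{1}$$

### 2.2 The CVPA Algorithm

Let $\Delta$ be a set of $D$ procedures. The training sets $T_1,\dots,T_B$ are independent uniform subsets of $\{1,\dots,n\}$ of size $n_t$, drawn independently of the data. Let $V_b$ be the complement of $T_b$. The algorithm of [12] has three steps.

1. *Selection:* for each $b$, let $\widehat\delta_b$ minimize $CV_b(\delta)=\sum_{i\in V_b}\{Y_i-X_i^T\widehat\beta(\delta,\mathbf Z_{T_b})\}^2$, with ties broken arbitrarily.
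2. *Estimation:* refit each $\widehat\delta_b$ on $\mathbf Z$.
3. *Combination:* average the $B$ refitted predictors.

The number of distinct splits is at most
$$B_*=\min\Big\{B,\binom n{n_t}\Big\}.$$

### 2.3 Risk, Loss and Margin

On a given training sample $\mathbf Z_T$, put $g_\delta=\widehat\beta(\delta,\mathbf Z_T)-\beta^*$. The realized excess loss of $\delta$ is $\|g_\delta\|^2$, and its risk is $R_{n_t}(\delta)=E\varepsilon^2+E\|g_\delta\|^2$. Fix a reference procedure $\delta_0\in\Delta$, and write $g_0=g_{\delta_0}$ and $\rho_\delta=\|g_\delta-g_0\|$.

**Definition 2.** *The margin of $\delta_0$ over $\delta$ is*
$$\Gamma_\delta=\frac{(\|g_\delta\|^2-\|g_0\|^2)_+}{\rho_\delta},$$
*with $\Gamma_\delta=0$ if $\rho_\delta=0$. A further subscript $b$ refers to the training set $T_b$.*

The margin depends only on the training sample. By the triangle inequality,
$$\Gamma_\delta\ge\|g_\delta\|-\|g_0\|.\tag{2}$$
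Thus a gap between realized root losses, as assumed in [11,13], gives a margin.

If $\rho_\delta>0$, put $H=X^T(g_\delta-g_0)/\rho_\delta\in\mathcal H$ and $G=X^Tg_0$. Expanding the squares gives
$$\frac{CV(\delta)-CV(\delta_0)}{\rho_\delta}=\sum_{i\in V}\big(\rho_\delta H_i^2+2H_iG_i-2\varepsilon_iH_i\big).\tag{3}$$
Given the training sample, the summands are i.i.d. Their mean is $\rho_\delta+2E(HG)$, and the positive part of this mean is $\Gamma_\delta$.

## 3 Properties of CVPA

### 3.1 CVPA for Variable Selection

The following lemma replaces exponential moments of the errors. Its correction term $\Psi$ has small mean and does not depend on the direction $H$.

**Lemma 1.** *Assume (C1) and (C2), and fix $\eta>0$. There are $\nu_0>0$, independent of $n$, and a variable $\Psi\ge0$, a function of $(X,Y)$ and an auxiliary independent uniform variable, such that $E\Psi\le\eta^2$ and*
$$E\exp(\nu\varepsilon H-\nu^2\Psi)\le\exp\{\nu^2(\sigma^2+\eta)/2\}$$
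*for all $H\in\mathcal H$ and $0<\nu\le\nu_0$.*

*Proof.* In case (a), the randomized conditional probability integral transform of $|\varepsilon|$ given $X$ is uniform and independent of $X$. Applying the quantile function of $U$ to it gives a copy of $U$ that is independent of $X$ and satisfies $|\varepsilon|\le U$. In case (b), put $U=|\varepsilon|$.

For a sufficiently large constant $A$, the variables
$$W_H=U^2H^2\exp\{H^2/(4A)\}$$
are uniformly integrable over $H\in\mathcal H$ and $n$. Indeed, in case (a), $W_H$ is the product of $U^2$ and an independent factor that is bounded in $L_2$ by (C1). In case (b), Hölder's inequality bounds $W_H$ in $L_r$ for some $r>1$.

Put $\Psi=AU^21\{U>M\}$, with $M$ so large that $E\Psi\le\eta^2$ for all $n$. Choose $\tau>0$ with $e^\tau\sigma^2\le\sigma^2+\eta/2$, and let $y=\nu\varepsilon H$. The polynomial $1+y+e^\tau y^2/2$ is always positive, and it is at least $e^y$ when $y\le\tau$. Since $Ey=0$,
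$$Ee^{y-\nu^2\Psi}\le1+\frac{\nu^2}{2}\Big(\sigma^2+\frac\eta2\Big)+E\big[e^{y-\nu^2\Psi};\,y>\tau\big].$$
Next,
$$y\le A\nu^2U^2+\frac{H^2}{4A}\le\nu^2\Psi+A\nu^2M^2+\frac{H^2}{4A}.$$
On $\{y>\tau\}$ we have $W_H\ge U^2H^2>\tau^2/\nu^2$. The last expectation is therefore at most
$$e^{A\nu^2M^2}\,\frac{\nu^2}{\tau^2}\,E\big[W_H;\,W_H>\tau^2/\nu^2\big].$$
This is $o(\nu^2)$ as $\nu\to0$, uniformly in $H$ and $n$. Choose $\nu_0$ so that it is at most $\eta\nu^2/4$ for $\nu\le\nu_0$. ∎

We allow a set $\Delta_0$ of acceptable procedures, because different tuning parameters often give the same active set.

**Theorem 1.** *Assume (C1)–(C3), let $\delta_0\in\Delta_0\subseteq\Delta$, and suppose the following:*

1. *$\max_{b\le B}\|g_{0,b}\|\to0$ in probability.*
2. *For some positive $\gamma_n\to0$ with $n_v\gamma_n^2\to\infty$,*
$$P\big(\Gamma_{\delta,b}\ge\gamma_n\text{ for all }b\le B\text{ and }\delta\notin\Delta_0\big)\to1.$$
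3. *The numbers of splits and candidates satisfy*
$$\limsup_{n\to\infty}\frac{8\sigma^2\log(B_*D)}{n_v\gamma_n^2}<1.$$

*Then $P(\widehat\delta_b\in\Delta_0\text{ for all }b\le B)\to1$. In particular, if $\Delta_0=\{\delta_0\}$,*
$$P\Big(\bigcap_{b=1}^B\{\widehat M_{\widehat\delta_b}=\widehat M_{\delta_0}\}\Big)\to1.\tag{4}$$
*The same conclusions hold if Assumptions 2 and 3 are replaced by the condition that, for some $\alpha\in(0,1)$ and positive $\kappa_n\to0$,*
$$B_*\sum_{\delta\notin\Delta_0}E\exp\Big\{-\frac{\alpha n_v(\Gamma_\delta\wedge\kappa_n)^2}{8\sigma^2}\Big\}\to0.\tag{5}$$

*Proof.* Under Assumption 3, choose $\alpha<1$ larger than the limit superior and put $\kappa_n=\gamma_n$. In either case, Assumption 1 gives a sequence $a_n\to0$ with $a_n\ge\kappa_n$ and $P(\max_b\|g_{0,b}\|>a_n)\to0$. Take any $\eta\in(0,1)$ small enough that
$$\frac{(1-\eta)^2}{\sigma^2+3\eta}\ge\frac\alpha{\sigma^2}.$$

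*The common event.* Construct $\Psi_i$ from Lemma 1 independently for each observation, and let
$$\mathcal E=\Big\{\sum_{i=1}^n\Psi_i\le\eta n_v\Big\}.$$
Markov's inequality and (C3) give $P(\mathcal E^c)\le\eta n/n_v\le C\eta$.

*One comparison.* Fix a split and a competitor $\delta$, and condition on the training sample. Suppose $\|g_0\|\le a_n$ and $0<\gamma\le\Gamma_\delta\wedge a_n$. We claim that, for all $n$ beyond a deterministic threshold,
$$P\big(CV(\delta)\le CV(\delta_0),\ \mathcal E\mid\mathbf Z_T\big)\le2\exp\{-\alpha n_v\gamma^2/(8\sigma^2)\}.\tag{6}$$

Put $\rho'=\gamma-2E(HG)$. Since $\Gamma_\delta=\rho_\delta+2E(HG)\ge\gamma$, we have $\rho'\le\rho_\delta$. Also $|\rho'|\le3a_n$. The variables $Q_i=\rho'H_i^2+2H_iG_i$ thus have mean $\gamma$ and sub-exponential norm at most $5K^2a_n$.

By (3), $CV(\delta)\le CV(\delta_0)$ implies $\sum_VQ_i\le2\sum_V\varepsilon_iH_i$. Hence at least one of the following events occurs:
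$$\sum_VQ_i\le(1-\eta)n_v\gamma,\qquad 2\sum_V\varepsilon_iH_i\ge(1-\eta)n_v\gamma.$$
Bernstein's inequality bounds the probability of the first by $\exp(-c\eta^2n_v\gamma^2/a_n^2)$. Since $a_n\to0$, this is eventually at most $\exp\{-\alpha n_v\gamma^2/(8\sigma^2)\}$.

On the intersection of the second event with $\mathcal E$,
$$\sum_V(\nu\varepsilon_iH_i-\nu^2\Psi_i)\ge n_v\{\nu(1-\eta)\gamma/2-\nu^2\eta\}.$$
Take $\nu=(1-\eta)\gamma/\{2(\sigma^2+3\eta)\}$, which is at most $a_n/(2\sigma^2)\le\nu_0$ for large $n$. Lemma 1 and Markov's inequality bound the probability of this intersection by
$$\exp\Big\{-\frac{(1-\eta)^2n_v\gamma^2}{8(\sigma^2+3\eta)}\Big\}.$$
This proves (6). The bound is trivial for $\gamma=0$.

*All comparisons.* Condition on the splits, which are independent of the data. There are at most $B_*$ distinct ones. If a winner lies outside $\Delta_0$, then some $\delta\notin\Delta_0$ has $CV_b(\delta)\le CV_b(\delta_0)$.

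Under Assumptions 2 and 3, apply (6) with $\gamma=\gamma_n$ and sum over the distinct splits and the competitors:
$$P(\text{some }\widehat\delta_b\notin\Delta_0)\le C\eta+o(1)+2B_*D\exp\{-\alpha n_v\gamma_n^2/(8\sigma^2)\}=C\eta+o(1).$$
Under (5), apply (6) with $\gamma=\Gamma_\delta\wedge\kappa_n$ and take expectations before summing. This again gives $C\eta+o(1)$. Letting $\eta\downarrow0$ completes the proof. ∎

If $\delta_0$ consistently identifies $M_0$, then by (4) so do all $B$ refitted winners simultaneously.

To compare with [12], take $\gamma_n^2=\xi/n_t$ and fixed $D$. Assumption 3 then holds whenever $\log B=o(n_v/n_t)$, which includes $B=o((n_v/n_t)^k)$ for every $k$. For larger margins, the theorem also allows $n_t$ and $n_v$ of the same order.

### 3.2 The Constant Is Optimal

**Theorem 2.** *Fix any error law with mean zero and variance $\sigma^2\in(0,\infty)$. Assume (C3), $\gamma_n\to0$ and $n_v\gamma_n^2\to\infty$. Let $B\ge1$ and $D\ge2$ satisfy*
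$$\liminf_{n\to\infty}\frac{8\sigma^2\log(B_*D)}{n_v\gamma_n^2}>1.$$
*Then there are linear models with $X\sim N(0,I_p)$, $\log p=o(n)$ and independent errors of that law, and lists of at most $D$ procedures, with the following properties. On every training sample, $g_0=0$ and $\Gamma_\delta=\gamma_n$ for all $\delta\ne\delta_0$. Nevertheless, the probability in (4) tends to zero.*

*Proof.* Put $x=n_v\gamma_n^2/(8\sigma^2)$, so that $x\to\infty$ and $x=o(n_v)$. Choose $\eta>0$ such that
$$J=\lceil e^{(1+2\eta)x}\rceil=o\{B_*(D-1)\}.$$
Let $D'=\min(D-1,J)$ and $B'=\lceil J/D'\rceil$. Then $B'\le J\le B'D'$ and $B'-1=o(B_*)$. In particular, $B'\le B$ for large $n$.

*Construction.* Let $Y=\varepsilon$, and let $\delta_0$ return the zero vector. The features consist of one coordinate $X_0$ and $D'$ groups of $J^2$ coordinates each, so $\log p=O(x)=o(n)$. For a sample indexed by $I$, define
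$$j(I)=1+\Big\lfloor J^2\operatorname{frac}\Big(\sum_{i\in I}\Phi(X_{i0})\Big)\Big\rfloor,$$
where frac is the fractional part. For $1\le l\le D'$, procedure $\delta_l$ puts the coefficient $\gamma_n\sqrt{n_t/|I|}$ on feature $j(I)$ of group $l$, and zero elsewhere. Its margin on every training sample is $\gamma_n$. Its active set is nonempty, while that of $\delta_0$ is empty.

*Most splits use different features.* If $I\ne I'$ have the same size, some observation lies in $I\setminus I'$. Hence $j(I)$ is uniform given $j(I')$. A given split among the first $B'$ therefore shares its index with another of them with probability at most
$$(B'-1)(B_*^{-1}+J^{-2})\to0.$$
By Markov's inequality, with probability tending to one at least $B'/2$ of these splits have unshared indices. They provide at least $J/2$ pairs $(b,l)$ that use distinct features.

Fix a small $\zeta>0$. By (1) and $\log B'=o(n_v)$, we also have $|\boldsymbol\varepsilon_{V_b}|^2\ge(1-\zeta)\sigma^2n_v$ for all $b\le B'$, with probability tending to one.

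*Some competitor wins.* Condition on the splits, the errors and the column $X_0$, and suppose both events above hold. For a pair $(b,l)$, let $h\sim N(0,I_{n_v})$ be the validation part of its feature column. These vectors are independent across the chosen pairs. Procedure $\delta_l$ strictly beats $\delta_0$ on split $b$ exactly when $2\boldsymbol\varepsilon_{V_b}^Th>\gamma_n|h|^2$. This has conditional probability at least
$$\Phi\Big(-\frac{1+\zeta}{\sqrt{1-\zeta}}\sqrt{2x}\Big)-P\{\chi^2_{n_v}>(1+\zeta)n_v\}.$$
For small enough $\zeta$ and large $n$, this is at least $e^{-(1+\eta)x}$, because $x\to\infty$ and $x=o(n_v)$. The conditional probability that no chosen pair beats $\delta_0$ is thus at most $\exp(-e^{\eta x}/2)\to0$. ∎

For $\gamma_n^2=\xi/n_t$, this example has $n\{R_n(\delta_l)-R_n(\delta_0)\}=\xi$, so it also satisfies the risk assumption of [12]. Theorems 1 and 2 together show that the worst-case threshold for $\log(B_*D)$ is $n_v\gamma_n^2/(8\sigma^2)$ to first order. It is the same for Gaussian errors as for errors with no moment above the second.

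### 3.3 A Margin Is Necessary

**Lemma 2.** *Assume (C1), (C3) and independent errors, and fix $t>0$. Let $\mathcal A$ be a permutation-invariant set of training samples. Suppose that on each of them $\|g_0\|\le1$, and some $\delta$ has $\rho_\delta>0$ and $\Gamma_\delta\le t/\sqrt{n_v}$. For two independent splits, put $\pi_1=P(\mathbf Z_{T_1}\in\mathcal A)$ and $\pi_2=P(\mathbf Z_{T_1},\mathbf Z_{T_2}\in\mathcal A)$. Then, for large $n$,*
$$P(\text{some }\widehat\delta_b\ne\delta_0)\ge\frac{cB\pi_1^2}{\pi_1+B\pi_2},$$
*where $0/0=0$.*

*Proof.* On $\mathcal A$, the indicated competitor has $\rho_\delta\le\Gamma_\delta+2\|g_0\|\le3$ for large $n$. The summands in (3) have mean at most $t/\sqrt{n_v}$ and variance at least $4\sigma^2$. Their squares are uniformly integrable over all such training samples.

The Lindeberg theorem therefore applies along every sequence of these samples. Uniformly on $\mathcal A$, the sum in (3) is negative with conditional probability at least $\Phi(-t/(2\sigma))-o(1)$.

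Let $N$ count the $b\le B$ with $\mathbf Z_{T_b}\in\mathcal A$ and $\widehat\delta_b\ne\delta_0$. Then $EN\ge c'B\pi_1$ and $EN^2\le B\pi_1+B^2\pi_2$. The claim follows from $P(N>0)\ge(EN)^2/EN^2$. ∎

**Proposition 1.** *Assume (C1), (C3), independent errors and Assumption 1. Suppose $B\le n/n_t$ and $\rho_\delta>0$ almost surely for $\delta\ne\delta_0$. If all splits select $\delta_0$ with probability tending to one, then Assumption 2 holds with $\Delta_0=\{\delta_0\}$.*

*Proof.* For fixed $t$, take the largest $\mathcal A$ allowed in Lemma 2. The fraction of training subsets lying in $\mathcal A$ is a U-statistic of degree $n_t$, with mean $\pi_1$ and second moment $\pi_2$. Its variance is at most $n_t/n$ times the variance of its kernel [2]. Hence $\pi_2\le\pi_1^2+(n_t/n)\pi_1$.

Lemma 2 now bounds the probability of dissent below by $cB\pi_1/(2+B\pi_1)$, so $B\pi_1\to0$. A union bound and Assumption 1 give
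$$P\Big(\min_{b\le B,\ \delta\ne\delta_0}\sqrt{n_v}\,\Gamma_{\delta,b}\le t\Big)\to0.$$
This holds for every fixed $t$. Take $\gamma_n=t_n/\sqrt{n_v}$ with $t_n\to\infty$ sufficiently slowly. ∎

## 4 CVPA for Nested Least Squares

For nested least squares, condition (5) gives the exact range of $B$.

**Theorem 3.** *Let $X$ be centered Gaussian with nonsingular covariance, and let the errors be independent and $N(0,\sigma^2)$. Let $\delta_0$ be least squares on $S=M_0$, and let $\delta_1$ be least squares on $S\cup F$, where $F$ is disjoint from $S$. Suppose $s=|S|\ge1$ and $d=|F|\ge1$ are fixed, $n_t\to\infty$, and $n_t/n_v\to0$. For $\Delta=\{\delta_0,\delta_1\}$, conclusion (4) holds if and only if*
$$B\Big(\frac{n_t}{n_v}+\frac1{n_t}\Big)^{d/2}\to0.\tag{7}$$

*Proof.* The two active sets are almost surely $S$ and $S\cup F$. So (4) says that every split selects $\delta_0$. A block-triangular change of coordinates preserves both fitted predictors, and we may assume the features in $S\cup F$ are standard Gaussian. Put
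$$m=n_t,\qquad\tau=n^{-1/2}+m^{-1},\qquad\vartheta=(m\tau^2)^{d/2}.$$
Then $m^{-d/2}\le\vartheta\to0$, and (7) is equivalent to $B\vartheta\to0$.

*The margin.* On one training sample, let $A=\mathbf X_S^T\mathbf X_S$, and let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf X_S$. Define
$$g_0=A^{-1}\mathbf X_S^T\boldsymbol\varepsilon,\qquad
\theta=(\mathbf X_F^T\Pi\mathbf X_F)^{-1}\mathbf X_F^T\Pi\boldsymbol\varepsilon,\qquad
a=A^{-1}\mathbf X_S^T\mathbf X_F\theta/|\theta|.$$
The estimation error of $\delta_1$ is $(g_0-|\theta|a,\theta)$. With $w=g_0^Ta$, this gives
$$\Gamma_{\delta_1}=\Big(|\theta|\sqrt{1+|a|^2}-\frac{2w}{\sqrt{1+|a|^2}}\Big)_+.\tag{8}$$

Given $\mathbf X_S$, the blocks $\Pi\mathbf X_F$, $\Pi\boldsymbol\varepsilon$, $\mathbf X_S^T\mathbf X_F$ and $\mathbf X_S^T\boldsymbol\varepsilon$ are independent, and the law of $\theta$ does not depend on $\mathbf X_S$. Hence we can write
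$$g_0=\sigma A^{-1/2}N_1,\qquad a=A^{-1/2}N_2,$$
where $N_1,N_2$ are standard Gaussian and $A,N_1,N_2,\theta$ are independent. Each diagonal entry of $A^{-1}$ has law $1/\chi^2_{m-s+1}$. It follows that
$$E|g_0|^d=O(m^{-d/2}),\qquad E|w|^d=O(m^{-d}),$$
and $mw/\sigma$ converges in law to $N_1^TN_2$.

Given the design, $\theta$ is $N(0,\sigma^2(\mathbf X_F^T\Pi\mathbf X_F)^{-1})$. Its unconditional density is therefore at most $CE\det(\mathbf X_F^T\Pi\mathbf X_F)^{1/2}\le Cm^{d/2}$. Also $\mathbf X_F^T\Pi\mathbf X_F\succeq mI/2$ with probability tending to one, so
$$P(|\theta|\le\sigma\tau)\ge(1-o(1))\,P(\chi_d^2\le m\tau^2/2)\ge c\vartheta.\tag{9}$$

*Sufficiency.* By (8), $\Gamma_{\delta_1}\ge(|\theta|-2|w|)_+$. Independence and the density bound give, for any fixed $c>0$,
$$Ee^{-cn\Gamma_{\delta_1}^2}\le Cm^{d/2}E\int_{\mathbb R^d}e^{-cn(|z|-2|w|)_+^2}\,dz\le Cm^{d/2}E(|w|+n^{-1/2})^d\le C\vartheta.$$
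Capping the margin at $\kappa_n=n^{-1/4}$ adds at most $e^{-c\sqrt n}=o(\vartheta)$. Thus $B\vartheta\to0$ implies (5). It also implies Assumption 1, since $E\max_b|g_{0,b}|^d\le CBm^{-d/2}\le CB\vartheta$. Theorem 1 applies.

*Necessity.* Let $\mathcal A$ be the set of training samples on which
$$0<|\theta|\le\sigma\tau,\qquad|a|\le1,\qquad|g_0|\le1,\qquad w\ge\sigma/m.$$
The last three conditions are independent of the first, and their joint probability tends to $P(N_1^TN_2\ge1)>0$. So $\pi_1\ge c\vartheta$ by (9). On $\mathcal A$, (8) gives
$$\Gamma_{\delta_1}\le\sqrt2\sigma(\tau-1/m)=\sqrt2\sigma/\sqrt n,$$
and Lemma 2 applies.

To bound $\pi_2$, let $M$ and $M'$ be the Gram matrices of the $s+d$ features on $T_2$ and on $T_2\setminus T_1$. Since $m/n\to0$, the hypergeometric tail bound gives $|T_2\setminus T_1|\ge m/2$ except with probability $e^{-cm}$. Consequently, $M\preceq2mI$ and $M'\succeq mI/4$ except with probability $Ce^{-cm}$.

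Suppose these two matrix bounds hold. Condition on the splits, the design, and all errors outside $T_2\setminus T_1$. This fixes $\mathbf Z_{T_1}$. The vector $\theta$ computed on $T_2$ is then Gaussian, and its covariance is a principal submatrix of
$$\sigma^2M^{-1}M'M^{-1}\succeq\frac{\sigma^2}{16m}I.$$
It falls in a ball of radius $\sigma\tau$ with conditional probability at most $C\vartheta$. Therefore
$$\pi_2\le C\vartheta\pi_1+Ce^{-cm}\le C\pi_1^2.$$
By Lemma 2, the probability of dissent is at least $cB\pi_1/(1+CB\pi_1)$. It can tend to zero only if $B\vartheta\to0$. ∎

*A Counterexample to Theorem 1 of [12].* Least squares on a correct model with $r$ Gaussian features has excess risk $\sigma^2r/(n-r-1)$. Hence $n\{R_n(\delta_1)-R_n(\delta_0)\}\to d\sigma^2>0$. Take
$$d=1,\qquad n_t=\lfloor\sqrt n\rfloor,\qquad B=\lceil n^{1/4}\rceil.$$
The errors have all moments, $n_t/n_v\to0$, and $B(n_t/n_v)^k\to0$ for every $k\ge1$. All assumptions of that theorem hold. Yet (7) fails, and so does the conclusion (4).

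The proof in [12] centers the validation score at the risk. The conditional mean of the score, however, is determined by the realized loss, whose fluctuation does not average out over the validation sample.

Theorem 3 also shows that a smaller training sample does not always favor agreement. The widest range is $B=o(n^{d/4})$, attained at $n_t\asymp\sqrt n$.

## 5 CVPA for the Lasso

We now verify the assumptions of Theorem 1 for a standard high-dimensional family. On a sample of size $N$, let $\delta_\lambda$ minimize
$$N^{-1}|\mathbf Y-\mathbf X\beta|^2+2\lambda\sum_j|\beta_j|.$$
As in [12], each value of $\lambda$ defines one procedure, and the same value is used for training and refitting.

**Theorem 4.** *Let $X\sim N(0,I_p)$ with $p\ge n^3$, and assume independent errors. Let $\beta^*$ have $s\ge1$ nonzero coefficients, whose number and values are fixed. Suppose $n_t/n\to0$. Let $\Lambda\subset(0,\infty)$ be a deterministic grid of $D$ penalties, and put $\ell=\log(pBD)$. If $\Lambda$ contains a value $\lambda_0$ with*
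$$\frac{\lambda_0n_t}{\sqrt{n\ell}}\to\infty,\qquad\lambda_0^2\log p\to0,\tag{10}$$
*then $P(\widehat M_{\widehat\delta_b}=M_0\text{ for all }b\le B)\to1$.*

*Proof.* Put $m=n_t$, $S=M_0$, $z=\operatorname{sign}(\beta_S^*)$ and $\beta_{\min}=\min_{j\in S}|\beta^*_j|$. Condition (10) implies $\ell\log p=o(m)$. For a design with a continuous distribution, almost surely every lasso solution is unique and has at most $N$ nonzero coefficients [7].

*Step 1: Events holding on all samples.* Consider the full sample, with $N=n$ and $\ell_N=\log p$, and the $B$ training samples, with $N=m$ and $\ell_N=\ell$. On each, let $\widehat\Sigma=\mathbf X_S^T\mathbf X_S/N$ and $v=\mathbf X_S\widehat\Sigma^{-1}z$, and let $\Pi$ be the projection defined in Sect. 4. With probability tending to one, the following hold on all these samples.

- (i) $\sigma^2N/2\le|\boldsymbol\varepsilon|^2\le2\sigma^2n$, $\ \widehat\Sigma\succeq I/2$, and $\max_j|\mathbf X_j|\le2\sqrt N$.
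- (ii) $|\mathbf X_j^T\boldsymbol\varepsilon|\le2|\boldsymbol\varepsilon|\sqrt{\ell_N}$ for $j\in S$. For $j\notin S$, $\ |\mathbf X_j^T\Pi\boldsymbol\varepsilon|\le2|\boldsymbol\varepsilon|\sqrt{\ell_N}$ and $|\mathbf X_j^Tv|\le2|v|\sqrt{\ell_N}$.

In addition, the following hold on all training samples.

- (iii) $|\mathbf Xg|\le3\sqrt{m\log p}\,|g|$ whenever $g$ has at most $2m$ nonzero entries.
- (iv) $\max_j|\mathbf X_j^Tu|\ge\frac12\sqrt{\log p}\,|u|$ for all $u\in\mathbb R^m$.

The upper bound on $|\boldsymbol\varepsilon|^2$ follows from one application of the law of large numbers to the full sample. The rest of (i) fails on a given sample with probability at most $Cpe^{-cN}$, by (1) and the Gaussian matrix bound. Conditional Gaussian tails bound the failure probability of (ii) by $4pe^{-2\ell_N}$. The Gaussian matrix bound with deviation $\sqrt{6m\log p}$, summed over at most $p^{2m}$ supports, bounds that of (iii) by $2p^{-m}$.

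Property (iv) is a form of the Gaussian quotient property [10], and here it has a short proof. Take an $m^{-1/2}$-net of the unit sphere with at most $(3\sqrt m)^m$ points. For large $p$, a standard normal variable exceeds $\sqrt{\log p}$ with probability at least $p^{-0.6}$. So every net point has $\max_j|\mathbf X_j^Tu|\ge\sqrt{\log p}$, except with probability at most $(3\sqrt m)^me^{-p^{0.4}}\le e^{-m}$. By (i), passing from the net to the sphere costs at most $2$.

Since $\ell=o(m)$, these failure probabilities sum to $o(1)$ over all the samples. We work on the resulting event.

*Step 2: Moderate penalties.* We use the primal-dual witness construction of [9]. Put
$$\lambda_N^-=6\sigma\sqrt{n\ell_N}/N,\qquad\lambda^+=\beta_{\min}/(4\sqrt s).$$
By (i), $2|\boldsymbol\varepsilon|\sqrt{\ell_N}\le N\lambda_N^-/2$. For $\lambda\in[\lambda_N^-,\lambda^+]$, let $\widetilde\beta$ vanish off $S$, with
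$$\widetilde\beta_S=\beta_S^*+\widehat\Sigma^{-1}(\mathbf X_S^T\boldsymbol\varepsilon/N-\lambda z).$$
By (i) and (ii), $|\widetilde\beta-\beta^*|\le3\sqrt s\lambda<\beta_{\min}$, so $\widetilde\beta_S$ has sign vector $z$.

The residual is $u=\Pi\boldsymbol\varepsilon+\lambda v$, and it satisfies $\mathbf X_S^Tu=N\lambda z$. Since $|v|^2\le2Ns$ and $\ell_N=o(N)$, for large $n$ every $j\notin S$ has
$$|\mathbf X_j^Tu|\le N\lambda/2+2\lambda\sqrt{2Ns\ell_N}<N\lambda.$$
These are the optimality conditions, so $\widetilde\beta$ is the lasso solution.

Let $\Delta_0$ consist of the procedures with $\lambda\in\Lambda\cap[\lambda_n^-,\lambda^+]$. All of them have full-sample active set $M_0$. By (10), eventually $\lambda_n^-\le\lambda_m^-\le\lambda_0\le\lambda^+$. Thus $\delta_0=\delta_{\lambda_0}$ belongs to $\Delta_0$, and
$$\max_b|g_{0,b}|\le3\sqrt s\lambda_0=o\big((\log p)^{-1/2}\big).\tag{11}$$

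*Step 3: All other penalties.* On a training sample, let $g$ be the estimation error of $\delta_\lambda$, and let $u=\boldsymbol\varepsilon-\mathbf Xg$ be its residual.

If $\lambda<\lambda_n^-$, the optimality conditions give $\max_j|\mathbf X_j^Tu|\le m\lambda_n^-$. By (iv), $|u|\le12\sigma m/\sqrt n=o(\sqrt m)$. By (i), $|\mathbf Xg|\ge\sigma\sqrt m/2$ for large $n$.

If $\lambda>\lambda^+$, pick $j\in S$. If its fitted coefficient is zero, then $|g|\ge\beta_{\min}$. Otherwise $|\mathbf X_j^Tu|=m\lambda$, while $|\mathbf X_j^T\boldsymbol\varepsilon|\le m\lambda/2$. By (i), this gives $|\mathbf Xg|\ge\lambda^+\sqrt m/4$.

The vector $g$ has at most $m+s\le2m$ nonzero entries. By (iii), $|g|\ge c/\sqrt{\log p}$ in every case.

*Step 4: Conclusion.* Assumption 1 follows from (11). By (2), (11) and Step 3, Assumption 2 holds with $\gamma_n=c/(2\sqrt{\log p})$. Finally, $\log(BD)\le\ell=o(n/\log p)$ gives Assumption 3. By Theorem 1, every winner lies in $\Delta_0$ with probability tending to one. ∎

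For example, let $p\ge n^3$ and $D$ be polynomial in $n$, let $n_t=\lceil n^{3/4}\rceil$, and suppose the grid contains $1/\log n$. Then Theorem 4 allows $B=\lfloor\exp(n^a)\rfloor$ for every $a<1/2$, with only two error moments. At the same split, the condition in [12] is $B=o(n^{k/4})$ with $4k$ moments.

## 6 Discussion

The number of splits that can agree is governed by the realized margins and the error variance. Higher moments of the errors play no role in the worst-case threshold, because a large error is shared by all splits and has to be controlled only once.

Theorem 1 makes assumptions that [12] does not. It requires sub-Gaussian features and a reference fit that is consistent on all training samples, and it replaces the gap in expected risk by a margin condition. Theorem 3 shows that the risk gap alone is insufficient, and Proposition 1 shows that the margin condition is necessary in its setting. We have not determined the weakest possible tail condition on the features.

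The constant $1/8$ is optimal in the worst case over procedures. Particular families may remain unanimous for larger $B$, and the boundary case of Assumption 3 is left open. Theorem 4 is limited to independent Gaussian features and a fixed sparse signal. Since Theorem 1 places no restriction on the form of the candidates, extending it to correlated designs or nonconvex penalties is a matter of analyzing the fits themselves.
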